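\documentclass[a4paper,12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}

\begin{document}

\title[Critical NLS: Global control results]{Control of the energy-critical Schr\"odinger equation in $\R^3$ from observable regions: The large-data case}
\author{Claude}
\date{Autonomous unpublished manuscript}

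\begin{abstract}
We study the quintic Schr\"odinger equation in $\R^3$, focusing or defocusing, with an internal control $\varphi(x)h(t,x)$, where $0\le\varphi\le1$ has two bounded continuous derivatives. We prove that any two states of $H^1(\R^3)$ can be joined in time $T$ if and only if the free Schr\"odinger equation is observable through $\varphi$ in the same time $T$. Both properties are also equivalent to local null controllability in time $T$. In particular, when the control acts in the exterior of a ball, or on a cubic lattice of arbitrarily small balls, the equation is globally exactly controllable in every positive time. For the exterior of a ball, we also show that the controls, measured in $L^1_tH^1_x$, together with the trajectories, measured in a Strichartz norm, can be kept bounded on bounded sets of data in the defocusing case, but not in the focusing case.
\end{abstract}

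\maketitle

\section{Introduction}

The quintic Schr\"odinger equation
\begin{equation}\label{nls}
i\partial_tu+\Delta u+\sigma|u|^4u=0,\qquad x\in\R^3,\quad \sigma\in\{-1,+1\},
\end{equation}
is energy-critical: the change of scale $u\mapsto n^{1/2}u(n^2t,nx)$ preserves both the equation and the energy
\[
E(u)=\frac12\int_{\R^3}|\nabla u|^2\,dx-\frac{\sigma}{6}\int_{\R^3}|u|^6\,dx .
\]
Hence a bound on the $H^1$ norm does not make the nonlinearity small, however short the time interval is. The behavior of large solutions depends on the sign. In the defocusing case $\sigma=-1$ they are global, by a theorem of Colliander, Keel, Staffilani, Takaoka and Tao \cite{CKSTT}. In the focusing case $\sigma=+1$ they may blow up in an arbitrarily short time \cite{Glassey,KeMe}.

\subsection{The problem and review of the literature}
We consider the control system
\begin{equation}\label{sys}
\begin{cases}
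i\partial_tu+\Delta u+\sigma|u|^4u=\varphi(x)h(t,x)&\text{on }[0,T]\times\R^3,\\
u(0)=u_0\in H^1(\R^3),
\end{cases}
\end{equation}
where $u$ and $h$ are complex-valued and, throughout the paper,
\begin{equation}\label{phi}
\varphi\in C^2(\R^3;[0,1]),\qquad \nabla\varphi,\ \nabla^2\varphi\in L^\infty(\R^3).
\end{equation}
The control region is $\omega:=\{\varphi>0\}$. The model case is the exterior of a ball, that is, for some $R>0$,
\begin{equation}\label{ext}
\varphi=0\ \text{ on }\{|x|\le R\},\qquad \varphi=1\ \text{ on }\{|x|\ge R+1\}.
\end{equation}
Solutions on a compact interval $I$ are taken in the space
\[
X(I):=C(I;H^1(\R^3))\cap L^4(I;L^\infty(\R^3)),
\]
where they are unique and have all their $H^1$ Strichartz norms finite (see Subsection \ref{sub21}). We say that $h$ \emph{steers $u_0$ to $u_1$ in time $T$} if \eqref{sys} has a solution $u\in X([0,T])$ with $u(T)=u_1$.

\medskip
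\noindent\textbf{Global control problem:} For which $\varphi$ and $T$ can every $u_0\in H^1(\R^3)$ be steered to every $u_1\in H^1(\R^3)$ in time $T$?
\medskip

Our starting point is the work of Braz e Silva, Capistrano-Filho, Carvalho and Dos Santos Ferreira \cite{BCCD}, which builds on Rosier and Zhang \cite{RoZh}. For smooth $\varphi$ as in \eqref{ext} and any $T>0$, they proved that all sufficiently small $u_0\in H^1(\R^3)$ can be steered to $0$. They asked whether large data can be controlled, and whether the local result holds for periodic control regions (problems $(\mathcal B)$ and $(\mathcal C)$ in \cite[Section 4]{BCCD}). The same authors studied the stabilization of a perturbed defocusing equation in \cite{BCCD2}. Recently, Capistrano-Filho, Rosier and Zhang \cite[Corollary 1.6]{CRZ} obtained exact controllability of the quintic equation outside a non-trapping obstacle, again between small states.

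For subcritical equations, the classical approach to large data is to stabilize first and to control locally afterwards; see Dehman, G\'erard and Lebeau \cite{DGL} and Laurent \cite{Laurent1,Laurent3}. The control time then depends on the size of the data. Large data in a prescribed time were treated by Zhang and Li \cite{ZhLi} for Lipschitz and logarithmic nonlinearities. Niu and Xiang \cite{NiuXiang} proved that the cubic equation on the circle, with either sign, is globally exactly controllable in $L^2$, in any time and from any open set. This one-dimensional, subcritical theorem is the closest large-data result known to us. For the mass-critical focusing equation on bounded domains, Gagnon and Le Balc'h \cite{GaLB} controlled certain blow-up profiles with a control whose support contains the blow-up points.

On the linear side, the relevant property is the observability inequality
\begin{equation}\label{obs}
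\|f\|_{L^2}^2\le C_{\rm obs}\int_0^T\|\varphi\,e^{it\Delta}f\|_{L^2}^2\,dt\qquad\text{for all }f\in L^2(\R^3).
\end{equation}
T\"aufer \cite[Theorem 2 and inequality (4)]{Taufer} proved it, for every $T>0$, with $\varphi$ replaced by the indicator function of
\begin{equation}\label{per}
B_r(x_0)+\ell\Z^3,\qquad r,\ell>0,\quad x_0\in\R^3
\end{equation}
(one reduces to $\ell=2\pi$ and $x_0=0$ by scaling and translation). For small $r$ this set violates the geometric control condition. See also Green and Kleinhenz \cite{GrKl} for observability in Euclidean space, and Niu and Zhao \cite{NiuZhao} for local nonlinear control on $\R^2\times\mathbb T$ without the geometric control condition.

\subsection{Main results}
Our main theorem says that the answer to the global control problem is exactly \eqref{obs}.

\begin{theorem}[Global controllability]\label{main}
Let $\sigma\in\{-1,+1\}$ and $T>0$, and let $\varphi$ satisfy \eqref{phi}. The following are equivalent.
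\begin{itemize}
\item[(i)] Inequality \eqref{obs} holds for some $C_{\rm obs}>0$.
\item[(ii)] There is $\delta>0$ such that every $u_0$ with $\|u_0\|_{H^1}\le\delta$ is steered to $0$ in time $T$ by some $h\in L^2(0,T;H^1(\R^3))$.
\item[(iii)] For all $u_0,u_1\in H^1(\R^3)$ there is $h\in C([0,T];H^1(\R^3))$, with $h(0)=h(T)=0$, which steers $u_0$ to $u_1$ in time $T$.
\end{itemize}
If \textup{(i)} fails, the states which can be steered to $0$ in time $T$ by controls in $L^2(0,T;H^1(\R^3))$ form a meagre subset of $H^1(\R^3)$.
\end{theorem}

Combining this with T\"aufer's inequality gives the next statement at once. For its last assertion, note that $\{|x|\ge R+1\}$ contains a set of the form \eqref{per}.

\begin{theorem}[Arbitrary time]\label{anytime}
Let $\varphi$ satisfy \eqref{phi} and be bounded below by a positive constant on a set of the form \eqref{per}. Then, for both signs $\sigma$, every $T>0$ and all $u_0,u_1\in H^1(\R^3)$, some $h\in C([0,T];H^1(\R^3))$ steers $u_0$ to $u_1$ in time $T$. This applies in particular under \eqref{ext}.
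\end{theorem}

When (iii) holds, we define the cost
\[
\mathcal C_T(u_0,u_1):=\inf\big\{\|h\|_{L^1(0,T;H^1)}+\|u\|_{X([0,T])}\big\},
\]
where $h$ ranges over the controls in (iii) and $u$ is the corresponding solution. The proof of Theorem \ref{main} shows that $\mathcal C_T$ is locally bounded. The sign of the nonlinearity becomes visible on bounded sets.

\begin{theorem}[Uniformity of the cost]\label{cost}
Let $\varphi$ satisfy \eqref{phi} and \eqref{ext}, and let $T>0$. Then $\mathcal C_T$ is bounded on every bounded subset of $H^1(\R^3)\times H^1(\R^3)$ if and only if $\sigma=-1$.
\end{theorem}

\begin{remark}
Let us compare these results with \cite[Theorem 1.1]{BCCD}.
\begin{itemize}
\item \emph{Data.} Theorem \ref{anytime} removes the smallness assumption and allows any target, with the same time and the same class of controls. This answers problem $(\mathcal B)$ of \cite{BCCD}, in a prescribed time and for both signs. It covers focusing data whose uncontrolled evolution blows up long before $T$.
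\item \emph{Control region.} The exterior of a ball may be replaced by a set \eqref{per}, which answers problem $(\mathcal C)$ of \cite{BCCD}. By Theorem \ref{main}, within the class \eqref{phi} no hypothesis weaker than \eqref{obs} is possible, even for the local result.
\end{itemize}
\end{remark}

\begin{remark}
The proof of (i)$\Rightarrow$(iii) has three parts.
\begin{itemize}
\item \emph{Giving momentum to the state.} The control emits an intense beam of frequency $\mu e_1$ and absorbs it further along its path. Through the nonlinearity, the beam acts as a potential and multiplies $u_0$, approximately, by $e^{i\lambda x_2}$. The use of a large high-frequency wave to imprint a phase on the background appears in Niu and Xiang \cite{NiuXiang}, as a form of Coron's return method \cite{Coron}. In bilinear control, fast generation of phases is due to Duca and Nersesyan \cite{DuNe} (see \cite{DuPo} for $\R^d$), and its use for transport to Beauchard and Pozzoli \cite{BePo}. Here the momentum is transversal to the beam, so that one pulse replaces the iterated cycles of \cite{NiuXiang}.
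\item \emph{Absorption.} The state now moves at speed $2|\lambda|$ and is removed as it crosses $\omega$.
\item \emph{Local control, uniformly in the carrier frequencies.} The errors left by these two operations need not be small in $H^1$. They are sums of terms $e^{i(\lambda x_2+k\mu x_1)}g_k$, $k\in\Z$, whose \emph{amplitudes} $g_k$ are small in $H^1$. We prove a critical stability estimate and a local control theorem for such sums, with constants independent of $\lambda$ and $\mu$. This is what allows rough data and no loss in the control time. Absolutely summable families of amplitudes are a standard device in nonlinear geometric optics \cite{JMR,CDS}.
\end{itemize}
The large-data theorem of \cite{CKSTT} is used only for Theorem \ref{cost}.
\end{remark}

\subsection{Structure of the paper}
Section \ref{Sec2} contains the Cauchy theory for modulated waves. Theorem \ref{main} is proved in Subsections \ref{sub31}--\ref{sub35}, and Theorem \ref{cost} in Subsection \ref{sub36}. Section \ref{Sec4} discusses the scope of the results.

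\section{The Cauchy problem and modulated waves}\label{Sec2}

Function spaces are over $\R^3$ unless otherwise stated, $\|f\|_{H^1}^2=\|f\|_{L^2}^2+\|\nabla f\|_{L^2}^2$, the $L^2$ inner product is $(\cdot,\cdot)$, and $B_r=B_r(0)$. We write $N(u)=\sigma|u|^4u$ and $\|u\|_{X(I)}=\|u\|_{L^\infty(I;H^1)}+\|u\|_{L^4(I;L^\infty)}$. Equations are understood through Duhamel's formula.

\subsection{Strichartz estimates and uniqueness}\label{sub21}
The Strichartz estimates \cite{KeelTao} state that
\begin{equation}\label{str}
\|e^{it\Delta}f\|_{L^q(\R;L^r)}\le C\|f\|_{L^2},\qquad \frac2q+\frac3r=\frac32,\quad 2\le r\le6 .
\end{equation}
The case $(q,r)=(2,6)$ applied to $\nabla f$, the embedding $H^1\subset L^6$ and the Gagliardo--Nirenberg inequality $\|g\|_{L^\infty}^2\le C\|g\|_{L^6}\|\nabla g\|_{L^6}$ give the well-known bound
\begin{equation}\label{L4}
\|e^{it\Delta}f\|_{L^4(\R;L^\infty)}\le C\|f\|_{H^1}.
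\end{equation}
As in \cite{BSS,CRZ}, we base the critical theory on \eqref{L4}. Since $\|N(u)\|_{H^1}\le5\|u\|_{L^\infty}^4\|u\|_{H^1}$, we have $N(u)\in L^1(I;H^1)$ for $u\in X(I)$. By \eqref{str} and Minkowski's inequality, a solution in $X(I)$ with forcing term in $L^1(I;H^1)$ therefore belongs to $L^q(I;W^{1,r})$ for all pairs in \eqref{str}. In particular, it lies in the class $L^{10}(I;W^{1,30/13})$ used in \cite{BCCD}.

\begin{lemma}\label{uniq}
Let $I=[t_0,t_1]$, and let $u,\tilde u\in X(I)$ solve $i\partial_tu+\Delta u+N(u)=g$ with the same $g\in L^1(I;H^1)$. If both have norm at most $K$ in $X(I)$, then
\[
\|u-\tilde u\|_{X(I)}\le C(K)\|u(t_0)-\tilde u(t_0)\|_{H^1}.
\]
\end{lemma}

\begin{proof}
Let $J=[s,s']\subset I$ be an interval on which both $L^4_tL^\infty_x$ norms are at most $\rho$. By \eqref{L4}, the Leibniz rule and H\"older's inequality,
\[
\|u-\tilde u\|_{X(J)}\le C\|u(s)-\tilde u(s)\|_{H^1}+C(\rho^4+K\rho^3)\|u-\tilde u\|_{X(J)}.
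\]
The last term is absorbed if $\rho=\rho(K)$ is small. It remains to split $I$ into at most $1+2(K/\rho)^4$ such intervals.
\end{proof}

\subsection{The lifted system}
We shall write the solution as a sum $u=\sum_{k\in\Z}U_k$, where $U_k$ oscillates at frequency $\xi+k\eta$. Let $p=(\xi,\eta)\in\R^3\times\R^3$ and $\langle k\rangle:=1+|k|$. For a sequence of functions $U=(U_k)_{k\in\Z}$, set
\begin{gather*}
\|U\|_{\HH_p}:=\sum_k\langle k\rangle\big\|e^{-i(\xi+k\eta)\cdot x}U_k\big\|_{H^1},\\
[U]_0:=\sum_k\langle k\rangle\|U_k\|_{L^\infty},\qquad
[U]_{1,p}:=\sum_k\langle k\rangle\big\|e^{-i(\xi+k\eta)\cdot x}U_k\big\|_{W^{1,\infty}}.
\end{gather*}
The first norm defines a Banach space $\HH_p$. For time-dependent sequences, put
\[
\|U\|_{X_p(I)}:=\sup_{t\in I}\|U(t)\|_{\HH_p}+\big\|[U(t)]_0\big\|_{L^4(I)},\qquad
\|U\|_{Y_p(I)}:=\big\|[U(t)]_{1,p}\big\|_{L^4(I)},
\]
and let $X_p(I)$ be the Banach space of all $U\in C(I;\HH_p)$ with $\|U\|_{X_p(I)}<\infty$. Linear operators and complex conjugation act on sequences componentwise.

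We denote by $\iota f$ the sequence whose component $k=0$ is $f$ and whose other components vanish, and we set $\Sigma U:=\sum_kU_k$. Since $\|e^{i\zeta\cdot x}g\|_{H^1}\le(1+|\zeta|)\|g\|_{H^1}$, we have
\begin{equation}\label{comp}
\|\Sigma U\|_{H^1}\le(1+|\xi|+|\eta|)\|U\|_{\HH_p},\qquad
\|U\|_{\HH_{(\xi,\eta)}}\le(1+|\xi|)\|U\|_{\HH_{(0,\eta)}}.
\end{equation}
Define
\[
\NN(U^1,\dots,U^5)_k:=\sigma\sum_{k_1-k_2+k_3-k_4+k_5=k}U^1_{k_1}\overline{U^2_{k_2}}\,U^3_{k_3}\overline{U^4_{k_4}}\,U^5_{k_5}
\]
and $\NN(U):=\NN(U,\dots,U)$. The \emph{lifted system} is
\begin{equation}\label{lift}
i\partial_tU+\Delta U+\NN(U)=F .
\end{equation}
The system does not depend on $p$; only the norms do.

\begin{lemma}\label{est}
There is $C_0\ge1$, independent of $p$ and of $I=[t_0,t_1]$, such that
\begin{equation}\label{linest}
\Big\|e^{i(t-t_0)\Delta}U^0+\int_{t_0}^te^{i(t-s)\Delta}F(s)\,ds\Big\|_{X_p(I)}\le C_0\big(\|U^0\|_{\HH_p}+\|F\|_{L^1(I;\HH_p)}\big)
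\end{equation}
and, for every nonempty $J\subset\{1,\dots,5\}$,
\begin{equation}\label{multi}
\|\NN(U^1,\dots,U^5)\|_{L^1(I;\HH_p)}\le C_0\prod_{j\in J}\|U^j\|_{X_p(I)}\prod_{j\notin J}\|U^j\|_{Y_p(I)} .
\end{equation}
\end{lemma}

\begin{proof}
The Galilean identity
\[
e^{it\Delta}(e^{i\zeta\cdot x}g)=e^{i\zeta\cdot x-i|\zeta|^2t}\,(e^{it\Delta}g)(x-2t\zeta)
\]
shows that $e^{it\Delta}$ is a strongly continuous group of isometries of $\HH_p$. Together with \eqref{L4}, it also gives $\|e^{it\Delta}f\|_{L^4_tL^\infty_x}\le C\|e^{-i\zeta\cdot x}f\|_{H^1}$ for every $\zeta$. Take $\zeta=\xi+k\eta$ in the $k$-th component. Minkowski's inequality, in $k$ and in $s$, yields \eqref{linest}.

For \eqref{multi}, let $\zeta_k=\xi+k\eta$. If $k=k_1-k_2+k_3-k_4+k_5$, then
\[
\zeta_k=\zeta_{k_1}-\zeta_{k_2}+\zeta_{k_3}-\zeta_{k_4}+\zeta_{k_5},\qquad \langle k\rangle\le\langle k_1\rangle\cdots\langle k_5\rangle .
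\]
Thus each term of $e^{-i\zeta_k\cdot x}\NN(U^1,\dots,U^5)_k$ equals $\sigma g_1\cdots g_5$, where $g_j$ is $e^{-i\zeta_{k_j}\cdot x}U^j_{k_j}$ or its conjugate. By the Leibniz rule,
\[
\|g_1\cdots g_5\|_{H^1}\le C\sum_{j\in J}\|g_j\|_{H^1}\prod_{l\in J\setminus\{j\}}\|g_l\|_{L^\infty}\prod_{l\notin J}\|g_l\|_{W^{1,\infty}} .
\]
(When the derivative falls on a factor with index outside $J$, one factor with index in $J$ is put in $L^2$.) Sum over $k_1,\dots,k_5$ with the weights, and apply H\"older's inequality in time with one factor in $L^\infty$ and four in $L^4$.
\end{proof}

If $U\in X_p(I)$ solves \eqref{lift} with $F\in L^1(I;\HH_p)$, then $u=\Sigma U\in X(I)$ by \eqref{comp}, and $\Sigma\NN(U)=N(u)$ by absolute convergence. Hence
\begin{equation}\label{proj}
i\partial_tu+\Delta u+N(u)=\Sigma F .
\end{equation}

\begin{proposition}[Stability]\label{stab}
For every $M>0$ there are $d_M,K_M>0$, independent of $p$ and of $I=[t_0,t_1]$, with the following property. Let $F,\mathcal E\in L^1(I;\HH_p)$, and let $V\in X_p(I)$ satisfy
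\[
i\partial_tV+\Delta V+\NN(V)=F+\mathcal E,\qquad \|V\|_{Y_p(I)}\le M .
\]
If $U^0\in\HH_p$ and $d:=\|U^0-V(t_0)\|_{\HH_p}+\|\mathcal E\|_{L^1(I;\HH_p)}\le d_M$, then \eqref{lift} has a solution $U\in X_p(I)$ with $U(t_0)=U^0$ and $\|U-V\|_{X_p(I)}\le K_Md$.
\end{proposition}

\begin{proof}
We look for $W=U-V$ as a fixed point of
\[
\mathcal TW:=e^{i(t-t_0)\Delta}\big(U^0-V(t_0)\big)+i\int_{t_0}^te^{i(t-s)\Delta}\big(\NN(V+W)-\NN(V)+\mathcal E\big)\,ds .
\]
The difference $\NN(V+W)-\NN(V+W')$ is a finite sum of terms $\NN(U^1,\dots,U^5)$ in which one entry is $W-W'$ and the others are $V$, $W$ or $W'$. By Lemma \ref{est}, $\|\mathcal T0\|_{X_p}\le C_0d$ and
\[
\|\mathcal TW-\mathcal TW'\|_{X_p}\le C\big(\|V\|_{Y_p}+\|W\|_{X_p}+\|W'\|_{X_p}\big)^4\|W-W'\|_{X_p}
\]
with an absolute constant $C$. Fix $\rho>0$ with $C(3\rho)^4\le1/2$. If $\|V\|_{Y_p(I)}\le\rho$ and $2C_0d\le\rho$, then $\mathcal T$ is a contraction of the closed ball of radius $2C_0d$.

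In general, split $I$ into at most $n=\lceil (M/\rho)^4\rceil$ intervals on which $\|V\|_{Y_p}\le\rho$, and set $K_M=(4C_0)^n$ and $d_M=\rho/K_M$. By induction, $W$ exists on the $j$-th interval and has norm at most $2C_0((4C_0)^{j-1}d+d)\le(4C_0)^jd\le\rho$ there. Adding these bounds and replacing $K_M$ by $nK_M$ gives the result.
\end{proof}

\section{Global controllability for the critical equation}\label{Sec3}

The implication (iii)$\Rightarrow$(ii) of Theorem \ref{main} is trivial. In Subsections \ref{sub31}--\ref{sub34} we assume \eqref{obs} and prove (iii).

\subsection{Linear equation: Two consequences of observability}\label{sub31}
The first consequence is geometric. It provides two orthogonal directions along which waves can be emitted and absorbed.

\begin{lemma}\label{cutoff}
After a rotation of the coordinates, there is $C_*>0$ with the following property. For each $j\in\{1,2\}$ and each $n\ge1$ there is $\chi\in C_c^\infty(\R^3;[0,1])$ such that
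\[
\chi=1\ \text{ on }B_n,\qquad \supp\partial_j\chi\subset\omega,\qquad \|\nabla\chi\|_{L^\infty}\le C_* .
\]
\end{lemma}

\begin{proof}
\noindent\textbf{Step 1:} \textit{$\omega$ contains a relatively dense family of equal balls.}
This is a variant of the known necessity of thickness; see \cite[Theorem 9]{Taufer}. Fix $g$ with $\|g\|_{L^2}=1$, and choose $L$ such that
\[
C_{\rm obs}\int_0^T\int_{|x|>L}|e^{it\Delta}g|^2\,dx\,dt\le\frac12 .
\]
Applying \eqref{obs} to $g(\cdot-y)$ gives $\max_{|x-y|\le L}\varphi(x)^2\ge(2TC_{\rm obs})^{-1}$ for every $y\in\R^3$. Since $\varphi$ is Lipschitz, there is $r>0$ such that $Z:=\{z:B_{3r}(z)\subset\omega\}$ meets every closed ball of radius $L$.

\smallskip
\noindent\textbf{Step 2:} \textit{Choice of the axes.}
For $y\in\mathbb Q^3$ and $m\in\mathbb N$, the set
\[
O_{y,m}:=\{\nu\in\mathbb S^2:\ \dist(y+s\nu,Z)<r\text{ for some }s>m\}
\]
is open. It is also dense: given $\nu\in\mathbb S^2$, pick $z_l\in Z$ with $|z_l-y-l\nu|\le L$; then $(z_l-y)/|z_l-y|$ belongs to $O_{y,m}$ for large $l$ and tends to $\nu$. The four maps $Q\mapsto\pm Qe_1,\pm Qe_2$ from $SO(3)$ to $\mathbb S^2$ are continuous and open, so the preimages of the sets $O_{y,m}$ are open and dense. By Baire's theorem some $Q$ lies in all of them. We take $Qe_1,Qe_2,Qe_3$ as the new basis. Every point is within distance $r$ of one of the points $y$ above. Hence, for every $x\in\R^3$ and $j\in\{1,2\}$,
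\begin{equation}\label{lines}
\{s\in\R:\ B_r(x+se_j)\subset\omega\}\ \text{ is unbounded above and below.}
\end{equation}

\smallskip
\noindent\textbf{Step 3:} \textit{Construction of $\chi$.}
Take $j=1$, the other case being the same, and write $x=(x_1,x')$. Let $\Lambda=\frac r4\Z^2$. Choose $\psi\in C_c^\infty(\R^2;[0,1])$, supported in $\{|x'|\le r/2\}$, with $\sum_{m\in\Lambda}\psi(\cdot-m)=1$. Choose a smooth nondecreasing function $\Upsilon$ equal to $0$ on $(-\infty,-r/2]$ and to $1$ on $[r/2,\infty)$. By \eqref{lines}, for each $m\in\Lambda$ there are $s_m^-<-n-r$ and $s_m^+>n+r$ with $B_r((s_m^\pm,m))\subset\omega$. Set
\[
\chi(x):=\sum_{m\in\Lambda,\ |m|\le n+r}\psi(x'-m)\big(\Upsilon(x_1-s_m^-)-\Upsilon(x_1-s_m^+)\big).
\]
Then $0\le\chi\le1$, and $\chi=1$ on $B_n$. The support of $\partial_1\chi$ lies in a finite union of cylinders $\{|x_1-s_m^\pm|\le r/2,\ |x'-m|\le r/2\}$, each of which is contained in $\omega$. The supports of the functions $\psi(\cdot-m)$ have bounded overlap, so $\|\nabla\chi\|_{L^\infty}$ is bounded independently of $n$.
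\end{proof}

Theorem \ref{main} is invariant under rotations, so we use these coordinates until the end of Subsection \ref{sub34}.

The second consequence concerns the operator of the Hilbert uniqueness method \cite{Lions}. Fix $\tau\in(0,T/4)$ with $8\tau C_{\rm obs}\le1$, and $\theta\in C_c^\infty((\tau,T-\tau);[0,1])$ equal to $1$ on $[2\tau,T-2\tau]$. Define
\[
\Gamma f:=\int_0^T\theta(t)\,e^{-it\Delta}\big(\varphi^2e^{it\Delta}f\big)\,dt .
\]
That the inverse of such an operator preserves regularity is classical (see, for instance, \cite{Laurent1}). We need this property uniformly under modulations.

\begin{lemma}\label{gram}
The operator $\Gamma$ is invertible on $L^2$, and $\Gamma^{-1}$ is bounded on $\HH_p$ uniformly in $p$.
\end{lemma}

\begin{proof}
The operator $\Gamma$ is bounded and self-adjoint, and \eqref{obs} gives
\[
(\Gamma f,f)\ge(C_{\rm obs}^{-1}-4\tau)\|f\|_{L^2}^2\ge(2C_{\rm obs})^{-1}\|f\|_{L^2}^2 .
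\]
So $\Gamma$ is invertible. Let $S_yf=f(\cdot+y)$. Since $S_y$ commutes with $e^{it\Delta}$ and $\varphi^2$ is Lipschitz, $[S_y,\Gamma]$ has norm at most $C|y|$ on $L^2$. The same is then true of $[S_y,\Gamma^{-1}]=-\Gamma^{-1}[S_y,\Gamma]\Gamma^{-1}$. For $f\in H^1$, take difference quotients in
\[
(S_y-1)\Gamma^{-1}f=\Gamma^{-1}(S_y-1)f+[S_y,\Gamma^{-1}]f .
\]
We find that $\Gamma^{-1}f\in H^1$ and $\|\nabla\Gamma^{-1}f-\Gamma^{-1}\nabla f\|_{L^2}\le C\|f\|_{L^2}$. Constants commute with $\Gamma^{-1}$, so
\[
\|(\nabla-i\zeta)\Gamma^{-1}f\|_{L^2}\le C\|(\nabla-i\zeta)f\|_{L^2}+C\|f\|_{L^2}
\]
with $C$ independent of $\zeta\in\R^3$. Thus $\|e^{-i\zeta\cdot x}\Gamma^{-1}f\|_{H^1}\le C\|e^{-i\zeta\cdot x}f\|_{H^1}$, and we apply this to each component.
\end{proof}

\subsection{Lifted system: Uniform local controllability}\label{sub32}
We now run the perturbation argument of Zuazua \cite{Zuazua}, also used in \cite{BCCD}, in the spaces $\HH_p$.

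\begin{proposition}\label{local}
There are $\delta_0,C>0$, independent of $p$, with the following property. Let $I=[t_0,t_1]$ with $[\tau,T-\tau]\subset I\subset[0,T]$, and let $\|U^0\|_{\HH_p},\|U^1\|_{\HH_p}\le\delta_0$. Then there are $H\in C(I;\HH_p)$, vanishing at $t_0$ and $t_1$, and a solution $U\in X_p(I)$ of \eqref{lift} with $F=\varphi H$, such that
\[
U(t_0)=U^0,\qquad U(t_1)=U^1,\qquad \|U\|_{X_p(I)}+\|H\|_{L^\infty(I;\HH_p)}\le C\delta_0 .
\]
\end{proposition}

\begin{proof}
For $U\in X_p(I)$, set
\begin{align*}
\Psi(U)&:=-i\,\Gamma^{-1}\Big(e^{-it_0\Delta}U^0-e^{-it_1\Delta}U^1+i\int_Ie^{-is\Delta}\NN(U)\,ds\Big),\\
H(U)(t)&:=\theta(t)\,\varphi\,e^{it\Delta}\Psi(U),\\
\mathcal B(U)(t)&:=e^{i(t-t_0)\Delta}U^0+i\int_{t_0}^te^{i(t-s)\Delta}\big(\NN(U)-\varphi H(U)\big)\,ds .
\end{align*}
Since $\supp\theta\subset I$,
\[
e^{-it_1\Delta}\mathcal B(U)(t_1)=e^{-it_0\Delta}U^0+i\int_Ie^{-is\Delta}\NN(U)\,ds-i\,\Gamma\Psi(U)=e^{-it_1\Delta}U^1 .
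\]
So a fixed point of $\mathcal B$ solves the control problem. Multiplication by $\varphi$ commutes with modulations, and is therefore bounded on $\HH_p$ uniformly in $p$. Lemmas \ref{est} and \ref{gram} give
\begin{gather*}
\|\mathcal B(U)\|_{X_p}+\|H(U)\|_{L^\infty(I;\HH_p)}\le C_1\big(\delta_0+\|U\|_{X_p}^5\big),\\
\|\mathcal B(U)-\mathcal B(U')\|_{X_p}\le C_1\big(\|U\|_{X_p}^4+\|U'\|_{X_p}^4\big)\|U-U'\|_{X_p},
\end{gather*}
with $C_1$ independent of $p$ and $I$. If $4C_1(2C_1\delta_0)^4\le1$, then $\mathcal B$ is a contraction of the closed ball of radius $2C_1\delta_0$.
\end{proof}

\subsection{Lifted system: From large to small states}\label{sub33}
For $g\in H^1$, let
\[
\BB_p(g,\delta):=\{U\in\HH_p:\ \|U-\iota g\|_{\HH_p}\le\delta\}.
\]

\begin{definition}
A forcing term $F$ on $[0,t_*]$ is \emph{admissible} if it has finitely many nonzero components, all in $C_c^\infty((0,t_*)\times\omega)$. A set $\mathcal O\subset\HH_p$ \emph{can be driven into $\mathcal O'\subset\HH_p$ within time $s$} if there are $t_*\in(0,s]$ and one admissible $F$ on $[0,t_*]$ with the following property. For every $U^0\in\mathcal O$, system \eqref{lift} has a solution $U\in X_p([0,t_*])$ with $U(0)=U^0$ and $U(t_*)\in\mathcal O'$, and these solutions form a bounded subset of $X_p([0,t_*])$.
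\end{definition}

If $F$ is admissible, then $\Sigma F=\varphi h$, where $h=\Sigma F/\varphi$ belongs to $C([0,t_*];H^1)$ and vanishes near $t=0$ and $t=t_*$.

\begin{proposition}[Giving momentum to the state]\label{kick}
Let $u_0\in H^1$, $\lambda\in\R$ and $\delta,s>0$. There are $\delta',\mu_0>0$ such that, for all real $\mu$ with $|\mu|\ge\mu_0$ and for $p=(0,\mu e_1)$, the ball $\BB_p(u_0,\delta')$ can be driven into $\BB_p(e^{i\lambda x_2}u_0,\delta)$ within time $s$.
\end{proposition}

\begin{proof}
We choose, in this order, the profile $b$ of the beam, the radius $\delta'$, a smooth approximation $f$ of $u_0$, the duration $\eps$ and the frequency $\mu$.

\smallskip
\noindent\textbf{Step 1:} \textit{There is a real $b\in C_c^\infty(\R^3)$ such that}
\begin{equation}\label{b}
\supp\partial_1b\subset\omega,\qquad \big\|\big(e^{i\sigma b^4}-e^{i\lambda x_2}\big)u_0\big\|_{H^1}\le\delta/3 .
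\end{equation}
We use twice the following consequence of dominated convergence. If $(m_n)$ is bounded in $W^{1,\infty}$ and vanishes on any given ball for $n$ large, then $m_nu_0\to0$ in $H^1$.

Take a real $\gamma\in C_c^\infty(\R)$ with $\gamma(y)^4=1+y$ for $|y|\le1/2$. For integers $n\geq1$, put
\[
\beta_n(x_2):=(2\pi n)^{1/4}\,\gamma\Big(\frac{\sigma\lambda x_2}{2\pi n}\Big).
\]
Then $\sigma\beta_n^4=2\pi n\sigma+\lambda x_2$ for $|\lambda x_2|\le\pi n$, and $|(\beta_n^4)'|\le|\lambda|\,\|(\gamma^4)'\|_{L^\infty}$. So we can fix $\beta=\beta_n$ with $\|(e^{i\sigma\beta^4}-e^{i\lambda x_2})u_0\|_{H^1}\le\delta/6$. Next, let $\chi_n$ be given by Lemma \ref{cutoff} with $j=1$. The functions $e^{i\sigma\chi_n^4\beta^4}-e^{i\sigma\beta^4}$ vanish on $B_n$, and they are bounded in $W^{1,\infty}$ because $C_*$ does not depend on $n$. Hence $b(x)=\chi_n(x)\beta(x_2)$ satisfies \eqref{b} for large $n$.

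\smallskip
\noindent\textbf{Step 2:} \textit{The leading terms.}
Fix a real $\alpha\in C_c^\infty((0,1))$ with $3\int\alpha^4=1$, and set
\begin{equation}\label{A}
A(y):=3\int_0^y\alpha^4,\qquad M:=1+2\|\alpha\|_{L^4}\|b\|_{W^{1,\infty}} .
\end{equation}
Choose $\delta'>0$ with $4\delta'\le d_M$ and $4K_M\delta'\le\delta/3$. Then choose $f\in C_c^\infty(\R^3)$ with
\begin{equation}\label{f}
\|f-u_0\|_{H^1}\le\delta',\qquad \|e^{i\sigma b^4}(f-u_0)\|_{H^1}\le\delta/3 .
\end{equation}
For $0<\eps\le\min(1,s)$ and $0\le t\le\eps$, define
\[
a(t,x):=\eps^{-1/4}\alpha(t/\eps)\,b(x),\qquad v(t,x):=e^{i\sigma A(t/\eps)b(x)^4}f(x).
\]
Then $v(0)=f$, $v(\eps)=e^{i\sigma b^4}f$, and
\begin{equation}\label{ode}
i\partial_tv+3\sigma a^4v=0,\qquad \|a\|_{L^4(0,\eps;W^{1,\infty})}=\|\alpha\|_{L^4}\|b\|_{W^{1,\infty}} .
\end{equation}
Put
\[
\mathcal R:=\Delta v+\sigma\big(|v|^4+6a^2|v|^2\big)v .
\]
The function $v(t)$ is supported in $\supp f$, and each of its space derivatives is bounded independently of $t$ and $\eps$. Hence $\|v\|_{L^4(0,\eps;W^{1,\infty})}\le C\eps^{1/4}$ and $\|\mathcal R\|_{L^1(0,\eps;H^1)}\le C\eps^{1/2}$, with $C$ depending only on $f$, $b$ and $\alpha$. We fix $\eps$ so small that
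\begin{equation}\label{eps}
\|v\|_{L^4(0,\eps;W^{1,\infty})}\le\tfrac12,\qquad \|\mathcal R\|_{L^1(0,\eps;H^1)}\le\delta' .
\end{equation}
From now on only $\mu$ varies, with $|\mu|\ge1$.

\smallskip
\noindent\textbf{Step 3:} \textit{Correctors.}
Let $\Theta=\mu x_1-\mu^2t$. For a smooth amplitude $w$,
\[
(i\partial_t+\Delta)\big(e^{ik\Theta}w\big)=e^{ik\Theta}L_kw,\qquad L_k:=i\partial_t+\Delta+2ik\mu\,\partial_1-(k^2-k)\mu^2 .
\]
Set $w_0=v$, $w_1=a$, and $w_k=0$ otherwise. Then $\NN\big((e^{ik\Theta}w_k)_k\big)=(e^{ik\Theta}n_k)_k$, where the $n_k$ are the coefficients of the Laurent polynomial
\[
\sigma(v+az)^3(\bar v+az^{-1})^2=\sum_{k=-2}^{3}n_kz^k .
\]
They do not depend on $\mu$, and
\begin{equation}\label{n0}
n_0=\sigma\big(|v|^4+6a^2|v|^2+3a^4\big)v .
\end{equation}
For $k\neq0$, every term of $n_k$ contains a factor $a$. So these $n_k$, and also
\[
g:=i\partial_ta+\Delta a+n_1,
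\]
are smooth and supported in a compact subset of $(0,\eps)\times\supp b$.

By Lemma \ref{cutoff}, choose $\chi\in C_c^\infty(\R^3)$ with $\chi=1$ on $\supp b$ and $\supp\partial_1\chi\subset\omega$. Define
\[
q(t,x):=\int_{-\infty}^{x_1}g(t,y,x_2,x_3)\,dy,\qquad c_1:=\frac{i}{2\mu}\,\chi q,
\]
\[
c_k:=\frac{n_k}{(k^2-k)\mu^2}\quad\text{for }k\in\{-2,-1,2,3\},
\]
and $c_k=0$ for all other $k$. Each $c_k$ is $\mu^{-1}$ or $\mu^{-2}$ times a fixed element of $C_c^\infty((0,\eps)\times\R^3)$. Using \eqref{ode}, \eqref{n0} and $2i\mu\,\partial_1c_1=-g-q\,\partial_1\chi$, we obtain
\begin{equation}\label{cancel}
\begin{aligned}
L_0v+n_0&=\mathcal R,\\
L_1(a+c_1)+n_1&=\big(2i\mu\,\partial_1a-q\,\partial_1\chi\big)+(i\partial_t+\Delta)c_1,\\
L_kc_k+n_k&=(i\partial_t+\Delta+2ik\mu\,\partial_1)c_k,\qquad k\in\{-2,-1,2,3\}.
\end{aligned}
\end{equation}

\smallskip
\noindent\textbf{Step 4:} \textit{Conclusion.}
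Define
\[
V_k:=e^{ik\Theta}(w_k+c_k),\qquad F_1:=e^{i\Theta}\big(2i\mu\,\partial_1a-q\,\partial_1\chi\big),\qquad F_k:=0\ \text{ for }k\ne1 .
\]
The forcing term $F$ is admissible, since $\partial_1b$ and $\partial_1\chi$ have compact support in $\omega$. Moreover $V(0)=\iota f$ and $V(\eps)=\iota(e^{i\sigma b^4}f)$.

For $p=(0,\mu e_1)$, the factors $e^{ik\Theta}$ disappear from the norms of $\HH_p$ and $Y_p$. We have $\NN(V)_k=e^{ik\Theta}(n_k+r_k)$, where $r_k=0$ outside a fixed finite set of indices. Each $r_k$ is a finite sum of products of five of the functions $w_l,c_l,\bar w_l,\bar c_l$, at least one of which is a corrector. Thus $r_k=O(|\mu|^{-1})$ in $L^1(0,\eps;H^1)$. The terms containing correctors on the right-hand side of \eqref{cancel} are also $O(|\mu|^{-1})$ in this space. By \eqref{ode} and \eqref{eps}, the error $\mathcal E:=i\partial_tV+\Delta V+\NN(V)-F$ and the approximate solution satisfy
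\[
\|\mathcal E\|_{L^1(0,\eps;\HH_p)}\le\delta'+\frac{C}{|\mu|},\qquad
\|V\|_{Y_p([0,\eps])}\le\frac12+2\|\alpha\|_{L^4}\|b\|_{W^{1,\infty}}+\frac C{|\mu|},
\]
with $C$ independent of $\mu$. For $|\mu|\ge\mu_0$ large, these bounds are at most $2\delta'$ and $M$, respectively.

If $U^0\in\BB_p(u_0,\delta')$, then $\|U^0-V(0)\|_{\HH_p}\le2\delta'$. Proposition \ref{stab} gives a solution $U$ of \eqref{lift} with $U(0)=U^0$ and
\[
\|U-V\|_{X_p([0,\eps])}\le4K_M\delta'\le\delta/3 .
\]
By \eqref{b} and \eqref{f}, $U(\eps)\in\BB_p(e^{i\lambda x_2}u_0,\delta)$.
\end{proof}

\begin{proposition}[Absorption]\label{absorb}
Let $u_0\in H^1$ and $\delta,s>0$. There are $\delta',\lambda_0>0$ such that, for all real $\lambda$ with $|\lambda|\ge\lambda_0$, all $\eta\in\R^3$ and $p=(\lambda e_2,\eta)$, the ball $\BB_p(e^{i\lambda x_2}u_0,\delta')$ can be driven into $\BB_p(0,\delta)$ within time $s$.
\end{proposition}

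\begin{proof}
Let $d_1,K_1$ be the constants of Proposition \ref{stab} for $M=1$. Choose $\delta'>0$ with $3\delta'\le d_1$ and $3K_1\delta'\le\delta$, and then $f\in C_c^\infty(\R^3)$ with $\|f-u_0\|_{H^1}\le\delta'$. By Lemma \ref{cutoff}, take $\chi\in C_c^\infty(\R^3)$ equal to $1$ near $\supp f$, with $\supp\partial_2\chi\subset\omega$. Choose $L$ with $\supp\chi\subset B_L$. For $0\le t\le t_*:=2L/|\lambda|$, set
\[
w(t,x):=\chi(x)f(x-2\lambda te_2),\qquad \Phi:=\lambda x_2-\lambda^2t,\qquad V:=\iota\big(e^{i\Phi}w\big).
\]
Then $w(0)=f$, and $i\partial_tV+\Delta V+\NN(V)=F+\mathcal E$ with
\[
F=\iota\big(2i\lambda\,e^{i\Phi}\,\partial_2\chi(x)\,f(x-2\lambda te_2)\big),\qquad
\mathcal E=\iota\big(e^{i\Phi}(\Delta w+N(w))\big).
\]
For $t\ge t_*/2$, the supports of $\chi$ and $f(\cdot-2\lambda te_2)$ are disjoint, so $V$ and $F$ vanish. Also, $F$ vanishes for $t$ near $0$ because $\chi=1$ near $\supp f$. Thus $F$ is admissible.

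The space derivatives of $w$ are bounded independently of $t$ and $\lambda$, and $w(t)$ is supported in $B_L$. Hence
\[
\|V\|_{Y_p([0,t_*])}\le Ct_*^{1/4},\qquad \|\mathcal E\|_{L^1(0,t_*;\HH_p)}\le Ct_*,
\]
with $C$ depending only on $f$ and $\chi$. For $|\lambda|\ge\lambda_0$ large, these bounds are at most $1$ and $\delta'$, respectively, and $t_*\le s$. If $U^0\in\BB_p(e^{i\lambda x_2}u_0,\delta')$, then $\|U^0-V(0)\|_{\HH_p}\le2\delta'$. Proposition \ref{stab} gives a solution with $U(0)=U^0$ and $\|U-V\|_{X_p}\le3K_1\delta'\le\delta$. Since $V(t_*)=0$, the proof is complete.
\end{proof}

\subsection{Proof of Theorem \ref{main}: Observability is sufficient}\label{sub34}
Let $u_0,u_1\in H^1$, and let $\delta_0$ be given by Proposition \ref{local}.

\smallskip
\noindent\textbf{Step 1:} \textit{Choice of the frequencies.}
Apply Proposition \ref{absorb} to $u_0$ and to $\overline{u_1}$, with $\delta=\delta_0$ and $s=\tau/2$. Let $\delta_1$ be the smaller of the two radii obtained, and let $\lambda>0$ exceed both thresholds. Next, apply Proposition \ref{kick} to the pairs $(u_0,\lambda)$ and $(\overline{u_1},-\lambda)$, with $\delta=\delta_1/(1+\lambda)$ and $s=\tau/2$. Let $\delta_2$ be the smaller of the two radii obtained, and let $\mu>0$ exceed both thresholds. Put
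\[
p:=(\lambda e_2,\mu e_1).
\]

\smallskip
\noindent\textbf{Step 2:} \textit{The two ends of the trajectory.}
By \eqref{comp}, $X_{(0,\mu e_1)}(I)$ embeds continuously into $X_p(I)$, and
\[
\BB_{(0,\mu e_1)}\Big(e^{i\lambda x_2}u_0,\frac{\delta_1}{1+\lambda}\Big)\subset\BB_p\big(e^{i\lambda x_2}u_0,\delta_1\big).
\]
We may therefore use the forcing term of Proposition \ref{kick} and then, after a translation in time, that of Proposition \ref{absorb}. This gives $t_0\le\tau$ and a solution $U\in X_p([0,t_0])$ of \eqref{lift}, with admissible forcing term, such that
\[
U(0)=\iota u_0,\qquad \|U(t_0)\|_{\HH_p}\le\delta_0 .
\]
The same construction with $(\overline{u_1},-\lambda,-\mu)$ gives $\tilde t\le\tau$ and a solution $\widetilde U\in X_{-p}([0,\tilde t])$, with admissible forcing term $\widetilde F$, going from $\iota\overline{u_1}$ to a point of $\BB_{-p}(0,\delta_0)$. Conjugation maps $\HH_{-p}$ isometrically onto $\HH_p$ and commutes with $\NN$. Hence, with $t_1:=T-\tilde t$, the function
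\[
U(t):=\overline{\widetilde U(T-t)},\qquad t_1\le t\le T,
\]
belongs to $X_p([t_1,T])$ and solves \eqref{lift} with forcing term $\overline{\widetilde F(T-t)}$. It satisfies $\|U(t_1)\|_{\HH_p}\le\delta_0$ and $U(T)=\iota u_1$.

\smallskip
\noindent\textbf{Step 3:} \textit{Joining the ends.}
Since $\delta_0$ does not depend on $p$, Proposition \ref{local} joins $U(t_0)$ to $U(t_1)$ on $[t_0,t_1]$. We obtain a solution $U\in X_p([0,T])$ of \eqref{lift}. On each of the three intervals, its forcing term satisfies $\Sigma F=\varphi h$, with $h$ continuous into $H^1$ and zero at the endpoints. So $h\in C([0,T];H^1)$ and $h(0)=h(T)=0$. By \eqref{proj}, $u=\Sigma U\in X([0,T])$ solves \eqref{sys}, and $u(T)=u_1$. This proves (iii). \qed

\begin{remark}\label{locbdd}
The same $p$, and the same forcing terms on $[0,t_0]$ and $[t_1,T]$, serve for all initial and final states within distance $\delta_2$ of $u_0$ and $u_1$. The resulting trajectories are bounded in $X([0,T])$, and the controls are bounded in $C([0,T];H^1)$. Hence $\mathcal C_T$ is locally bounded on $H^1\times H^1$.
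\end{remark}

\subsection{Proof of Theorem \ref{main}: Observability is necessary}\label{sub35}
Assume that \eqref{obs} fails. We show that all states which can be steered to $0$ in time $T$ lie in a meagre subspace of $H^1$. This proves the last assertion of the theorem and, by Baire's theorem, the implication (ii)$\Rightarrow$(i). Since (ii) contains no bound on the control, we cannot simply linearize. Instead, we show that the nonlinearity has better summability than a general datum along a sequence of almost unobserved waves. Let $\Omega=(0,T)\times\R^3$.

\smallskip
\noindent\textbf{Step 1:} \textit{Almost unobserved waves.}
There are $f_n$ with $\|f_n\|_{L^2}=1$ such that $w_n:=e^{it\Delta}f_n$ satisfies $\varphi w_n\to0$ in $L^2(\Omega)$. We may assume that $f_n\rightharpoonup0$ in $L^2$. Indeed, if $\varphi\equiv0$, any orthonormal sequence will do. Otherwise, let $f$ be the weak limit of a subsequence. Then $e^{it\Delta}f$ vanishes on $(0,T)\times B$ for some ball $B\subset\omega$. We use Holmgren's theorem in the form \cite[Theorem 8.6.8]{Hormander}: if $\Omega_1\subset\Omega_2$ are open and convex, and every characteristic hyperplane of a constant-coefficient operator $P$ which meets $\Omega_2$ also meets $\Omega_1$, then a distribution solution of $Pw=0$ in $\Omega_2$ which vanishes in $\Omega_1$ is zero. The characteristic hyperplanes of $i\partial_t+\Delta$ are the sets $\{t=\mathrm{const}\}$. So $e^{it\Delta}f=0$ on $\Omega$, and $f=0$.

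By the local smoothing estimate \cite{CoSa}, $(w_n)$ is bounded in $L^2(0,T;H^{1/2}(B_\rho))$ for each $\rho$. Also, $(\partial_tw_n)$ is bounded in $L^2(0,T;H^{-2})$. The Aubin--Lions lemma \cite{Simon} gives $w_n\to0$ in $L^2((0,T)\times B_\rho)$. After passing to a subsequence, $w_n\to0$ almost everywhere in $\Omega$. By \eqref{str}, $(w_n)$ is bounded in $L^{10/3}(\Omega)$. For fixed $n$, dominated convergence shows that $\min(|w_n|,|w_m|)\to0$ in $L^{10/3}(\Omega)$ as $m\to\infty$.

Since $\varphi\ge0$ has a bounded Hessian, Taylor's formula gives $|\nabla\varphi|^2\le C\varphi$. Hence
\[
\|w_n\nabla\varphi\|_{L^2(\Omega)}^2\le CT^{1/2}\|\varphi w_n\|_{L^2(\Omega)}\to0 .
\]
Extracting a subsequence inductively, we may thus assume that, for all $n,m\ge1$ with $n\ne m$,
\begin{gather}
\|\varphi w_n\|_{L^2(\Omega)}+\|w_n\nabla\varphi\|_{L^2(\Omega)}\le2^{-n},\label{s1}\\
|(f_n,f_m)|+\big\|\min(|w_n|,|w_m|)\big\|_{L^{10/3}(\Omega)}\le2^{-n-m}.\label{s2}
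\end{gather}

\smallskip
\noindent\textbf{Step 2:} \textit{For every $G\in L^{10/7}(\Omega)$, the sequence $\big(\int_\Omega G\,\overline{w_n}\big)_n$ belongs to $\ell^{10/7}$.}
This is a disjoint-support argument of Kadec--Pe{\l}czy\'nski type \cite{KaPe}. The sets
\[
\Omega_n:=\{(t,x)\in\Omega:\ |w_n|>|w_m|\text{ for all }m\neq n\}
\]
are pairwise disjoint. Outside $\Omega_n$ we have $|w_n|\le\sum_{m\ne n}\min(|w_n|,|w_m|)$, so \eqref{s2} gives $\|w_n\|_{L^{10/3}(\Omega\setminus\Omega_n)}\le2^{-n}$. By H\"older's inequality,
\[
\Big|\int_\Omega G\,\overline{w_n}\Big|\le C\|G\|_{L^{10/7}(\Omega_n)}+2^{-n}\|G\|_{L^{10/7}(\Omega)},
\]
and the right-hand side belongs to $\ell^{10/7}$.

\smallskip
\noindent\textbf{Step 3:} \textit{A constraint on null-controllable states.}
Write $\partial_0$ for the identity, and consider the linear subspace
\[
D:=\Big\{z\in H^1:\ \sum_{j=0}^3\sum_{n\ge1}|(\partial_jz,f_n)|^{10/7}<\infty\Big\}.
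\]
Suppose that $h\in L^2(0,T;H^1)$ steers $u_0$ to $0$, with trajectory $u\in X([0,T])$. Duhamel's formula gives, for $0\le j\le3$,
\[
(\partial_ju_0,f_n)=i\int_\Omega\partial_j(\varphi h)\,\overline{w_n}-i\int_\Omega\partial_jN(u)\,\overline{w_n} .
\]
The first integral is $O(2^{-n})$ by \eqref{s1}. For the second, $u\in L^{10}(\Omega)$ because $\|u\|_{L^{10}}^{10}\le\|u\|_{L^\infty}^4\|u\|_{L^6}^6$, and $\partial_ju\in L^{10/3}(\Omega)$ by Subsection \ref{sub21}. Since $\frac4{10}+\frac3{10}=\frac7{10}$, we get $\partial_jN(u)\in L^{10/7}(\Omega)$. By Step 2, $u_0\in D$.

\smallskip
\noindent\textbf{Step 4:} \textit{$D$ is meagre.}
By \eqref{s2}, the series $g:=\sum_mm^{-7/10}f_m$ converges in $L^2$, and $|(g,f_n)-n^{-7/10}|\le2^{-n}$. So $((g,f_n))_n\notin\ell^{10/7}$. With $z:=(1-\Delta)^{-1}g\in H^2$, we have $g=z-\sum_{j=1}^3\partial_j(\partial_jz)$. Therefore at least one of $z,\partial_1z,\partial_2z,\partial_3z\in H^1$ does not belong to $D$. Thus $D$ is a proper subspace and has empty interior. By Fatou's lemma, the sublevel sets of the sum defining $D$ are closed. Hence $D$ is a countable union of closed sets with empty interior. This completes the proof of Theorem \ref{main}. \qed

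\subsection{The cost: Proof of Theorem \ref{cost}}\label{sub36}
Under \eqref{ext}, inequality \eqref{obs} holds in every positive time. So Theorem \ref{main} and Remark \ref{locbdd} apply in every positive time.

Let $\sigma=-1$ in Steps 1--3. Time reversal and concatenation give
\[
\mathcal C_T(u_0,u_1)\le\mathcal C_{T/2}(u_0,0)+\mathcal C_{T/2}(\overline{u_1},0).
\]
It therefore suffices to bound $\mathcal C_T(u_0,0)$ for $\|u_0\|_{H^1}\le K$, where $T,K>0$ are arbitrary. Fix $\kappa\in C_c^\infty(\R^3)$ equal to $1$ on $B_{R+1}$. The cost of a piece of trajectory on an interval $I$ means $\|h\|_{L^1(I;H^1)}+\|u\|_{X(I)}$.

\smallskip
\noindent\textbf{Step 1:} \textit{Cutting off the state.}
We claim that any $g\in H^1$ can be steered arbitrarily close to $\kappa g$, in time at most $T/8$, at cost at most $C_\kappa(1+\|g\|_{H^1})$, by a continuous control vanishing at the endpoints. Take $f\in C_c^\infty(\R^3)$ close to $g$ in $H^1$. With $A$ as in \eqref{A}, set
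\[
v(t):=f-A(t/\eps)(1-\kappa)f,\qquad h:=i\partial_tv,\qquad 0\le t\le\eps .
\]
Then $\varphi h=h$, $v(0)=f$, $v(\eps)=\kappa f$ and $\|h\|_{L^1(0,\eps;H^1)}=\|(1-\kappa)f\|_{H^1}$. Also $\|v\|_{L^\infty(0,\eps;H^1)}\le C_\kappa\|f\|_{H^1}$. For fixed $f$, as $\eps\to0$,
\[
\|v\|_{L^4(0,\eps;W^{1,\infty})}=O(\eps^{1/4}),\qquad \|\Delta v+N(v)\|_{L^1(0,\eps;H^1)}=O(\eps).
\]
The claim follows from Proposition \ref{stab}, with $p=0$, $M=1$, $V=\iota v$ and $F=\iota h$, and from \eqref{proj}.

\smallskip
\noindent\textbf{Step 2:} \textit{Compactness.}
By \cite[Theorem 1.1 and Lemma 3.12]{CKSTT}, every $g\in H^1$ generates a global solution of the defocusing equation \eqref{nls}, whose norm in $X(I)$ is bounded in terms of $\|g\|_{H^1}$ only. Let $\mathcal S(g)$ be its value at time $s:=T/4$. By Lemma \ref{uniq}, $\mathcal S$ is Lipschitz on bounded subsets of $H^1$. We claim that
\[
\mathcal K:=\{\kappa\,\mathcal S(\kappa u_0):\ \|u_0\|_{H^1}\le K\}
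\]
is relatively compact in $H^1$.

Let $w=\mathcal S(\kappa u_0)$ and $|\zeta|\le1$. The constants below depend only on $K$, $\kappa$ and $T$. Galilean invariance and the Lipschitz bound give
\[
\big\|e^{i\zeta\cdot x-i|\zeta|^2s}w(\cdot-2s\zeta)-w\big\|_{H^1}
=\big\|\mathcal S(e^{i\zeta\cdot x}\kappa u_0)-\mathcal S(\kappa u_0)\big\|_{H^1}\le C|\zeta| .
\]
Multiply the function on the left by $\kappa$. Since $\kappa e^{i\zeta\cdot x-i|\zeta|^2s}-\kappa(\cdot-2s\zeta)=O(|\zeta|)$ in $W^{1,\infty}$, we obtain
\[
\|(\kappa w)(\cdot-2s\zeta)-\kappa w\|_{H^1}\le C|\zeta| .
\]
Thus $\mathcal K$ is bounded in $H^2$. Its elements are supported in $\supp\kappa$, so the claim follows from Rellich's theorem.

\smallskip
\noindent\textbf{Step 3:} \textit{Conclusion in the defocusing case.}
By Remark \ref{locbdd} and compactness, $\mathcal C_{T/2}(\cdot,0)$ is bounded on an open neighborhood $\mathcal O$ of $\overline{\mathcal K}$. Starting from $u_0$, apply Step 1, let the equation evolve without control for a time $T/4$, and apply Step 1 again. This takes a time at most $T/2$, at a cost bounded in terms of $K$ and $\kappa$. Since $\mathcal S$ is continuous, the final state lies in $\mathcal O$ if both applications of Step 1 are accurate enough. We steer this state to $0$ in time $T/2$ at bounded cost, and extend $u$ and $h$ by zero up to time $T$.

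\smallskip
\noindent\textbf{Step 4:} \textit{The focusing case.}
Let $\sigma=+1$, and choose $f\in C_c^\infty(\R^3)$ with $E(f)<0$. By the virial argument \cite{Glassey,KeMe}, the solution of \eqref{nls} with datum $f$ has a finite forward lifespan. The data $f_n(x):=n^{1/2}f(nx)$, $n\ge1$, are bounded in $H^1$. We show that $\mathcal C_T(f_n,0)$ is unbounded.

Otherwise, there are controlled solutions $u_n$ with $u_n(0)=f_n$ which are bounded in $X([0,T])$. Set
\[
v_n(t,x):=n^{-1/2}u_n(t/n^2,x/n),\qquad 0\le t\le n^2T .
\]
Then $v_n(0)=f$, and $v_n$ solves \eqref{nls} in $\{|x|<nR\}$ by \eqref{ext}. By scale invariance,
\begin{equation}\label{vn}
\|v_n\|_{L^\infty_tL^6_x}+\|\nabla v_n\|_{L^\infty_tL^2_x}+\|v_n\|_{L^4_tL^\infty_x}\le C .
\end{equation}
For fixed $S,\rho>0$ and large $n$, the equation bounds $\partial_tv_n$ in $L^\infty(0,S;H^{-1}(B_\rho))$. By the Arzel\`a--Ascoli theorem and a diagonal argument, a subsequence converges to some $v$ in $C([0,S];L^2(B_\rho))$ for all $S$ and $\rho$. By interpolation with \eqref{vn}, it also converges in $C([0,S];L^5(B_\rho))$.

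The limit $v$ satisfies \eqref{vn}, is continuous in time with values in the tempered distributions, has initial value $f$, and solves \eqref{nls} in the sense of distributions on $(0,\infty)\times\R^3$. The inequalities
\[
\|N(v)\|_{L^2}\le\|v\|_{L^6}^3\|v\|_{L^\infty}^2,\qquad \|\nabla N(v)\|_{L^2}\le5\|v\|_{L^\infty}^4\|\nabla v\|_{L^2}
\]
show that $N(v)\in L^1(0,S;H^1)$. By uniqueness for the linear equation among tempered distributions, $v$ is given by Duhamel's formula. Hence $v\in X([0,S])$ for every $S$, which contradicts the finite lifespan. \qed

\section{Comments and further issues}\label{Sec4}

For coefficients satisfying \eqref{phi}, the control of the energy-critical equation between arbitrary $H^1$ states is equivalent to the linear inequality \eqref{obs}. We add two comments on this equivalence.
\begin{itemize}
\item The proof of (i)$\Rightarrow$(iii) only requires $\varphi:\R^3\to[0,1]$ to be Lipschitz. Second derivatives are used in the converse, through the inequality $|\nabla\varphi|^2\le C\varphi$.
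\item We prove no new observability inequality for the free equation. Any other $\varphi$ as in \eqref{phi} for which \eqref{obs} holds gives, by Theorem \ref{main}, a global nonlinear result in the same time.
\end{itemize}
The following questions are not addressed here.
\begin{itemize}
\item[$(\mathcal A)$] \textbf{Feedback laws.} Our controls are open-loop. Can the momentum transfer of Proposition \ref{kick} be produced by a feedback which stabilizes the focusing equation for all data?
\item[$(\mathcal B)$] \textbf{Size of the controls.} We give no explicit bound for $\mathcal C_T$ as $T\to0$. Also, Theorem \ref{cost} concerns the exterior of a ball and measures the control in $L^1(0,T;H^1)$. Does its defocusing part hold for every $\varphi$ satisfying \eqref{obs}, and with the control measured in $C([0,T];H^1)$?
\end{itemize}

\end{document}
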